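\documentclass{article}
\usepackage{mathtools, amssymb, amsthm, geometry, hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathcal S}
\newcommand{\tT}{\mathrm T}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\d}{\,\mathrm d}
\let\eps\varepsilon
\let\phi\varphi
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\KSD}{KSD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
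\allowdisplaybreaks

\title{The many-particle limit of Accelerated Stein Variational Gradient Flow --
Exact particle solutions and finite-particle convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) needs no density estimate because empirical measures solve its mean-field equation exactly.
We ask whether the accelerated Stein flow has the same property, although its momentum equation contains the log-density.
It does: one explicit scalar function of time absorbs the score.
The result is a deterministic particle system that uses neither a score estimate nor an inverse Gram matrix, and that converges to the accelerated Stein flow at the rate $N^{-1/2}$.
Our main theorem concerns long times.
For every constant damping, and without convexity of the potential, the time-averaged squared kernel Stein discrepancy of $N$ particles is $O(1/T)$ for all horizons $T \le cN$, with probability at least $1 - 2e^{-N}$.
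The Monte Carlo rate known for SVGD thus extends to dynamics with momentum, where the joint entropy of the positions can become infinite.
We also show that the existing score-free scheme, ASVGD, follows a different equation in dimension $d \ge 2$.
With the bilinear kernel, a standard Gaussian target and isotropic initial data, its continuous-time form can explode if and only if $d \ge 3$ and the damping is less than $2\sqrt{d-1}$.
\end{abstract}

\section{Introduction}

Interacting particle methods approximate a target density $\pi \propto e^{-f}$ by moving $N$ points with the help of $\nabla f$.
A prominent example is Stein variational gradient descent (SVGD) \cite{LW2016}, which follows the gradient flow of the Kullback--Leibler (KL) divergence in the Stein metric \cite{L2017,DNS2023}.
After an integration by parts, its velocity field makes sense for empirical measures.
The particle system and the mean-field flow are therefore the same equation with different initial data, and this underlies the mean-field limit \cite{LLN2019,KSALG2020}.

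The first finite-particle rate for SVGD, of order $(\log\log N)^{-1/2}$ in kernel Stein discrepancy (KSD), is due to Shi and Mackey \cite{SM2023}.
Banerjee, Balasubramanian and Ghosal \cite{BBG2025} obtained $N^{-1/2}$ by differentiating the relative entropy of the joint law of the particles.
Later work has weakened the assumptions in discrete time \cite{LGLN2026}, treated regularized SVGD \cite{HBBG2026}, and derived propagation of chaos uniformly in the averaging horizon \cite{BBK2026}.
All these results concern first-order dynamics.

Momentum has been added to SVGD in several ways, see for example \cite{LZCZZ2019,RAA2026}.
The version determined by the Stein metric is the damped Hamiltonian flow of Wang and Li \cite{WL2022}, whose particle implementation requires an estimate of the score $\nabla\log\rho_t$.
Stein and Li \cite{SL2025a,SL2025b} proposed the algorithm ASVGD, which avoids this estimate and instead solves a linear system with the Gram matrix at each step.
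They also analyzed the flow for bilinear kernels and Gaussian targets.
To our knowledge, no particle system has been proved to converge to this flow, and no finite-particle rate of convergence to the target is available for it.

In this paper, we ask whether the accelerated Stein flow has \emph{exact} particle solutions, as SVGD does, and whether they sample the target as accurately.
Both answers are positive.
The singular part of the momentum is always the same multiple of $\nabla\rho_t$ at every point, and this multiple depends only on the damping.
Splitting it off gives an equation that is well posed for empirical measures (Theorem~\ref{thm:exact}) and has a mean-field limit at the Monte Carlo rate (Theorem~\ref{thm:chaos}).
This equation differs from ASVGD, which can explode even for a standard Gaussian target (Theorem~\ref{thm:blowup}).
Our main result is Theorem~\ref{thm:main}: the exact particle solutions attain the KSD rate $N^{-1/2}$ for \emph{every} constant damping, up to an exponentially small failure probability.
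The argument of \cite{BBG2025} does not apply, because with inertia the map from initial to current positions need not be injective.
We prove instead that a bounded number of additional coordinates restores injectivity, where the bound depends on neither $N$ nor the time horizon.

\paragraph{Outline}
Section~\ref{sec:flow} recalls the accelerated Stein flow.
In Section~\ref{sec:particles}, we construct its particle solutions and compare them with ASVGD.
Section~\ref{sec:rate} contains the finite-particle rate, and Section~\ref{sec:conclusion} lists open questions.
The proofs are in the appendix.

\paragraph{Notation}
We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, and $\jb{x} \coloneqq (1+|x|^2)^{1/2}$.
The set of probability measures on $\R^d$ with finite second moment is $\mathcal P_2$, and $W_1$ is the Wasserstein-1 distance.
The Jacobian of a vector field $\phi$ is $D\phi$, and $[u,\phi] \coloneqq D\phi\,u - Du\,\phi$ is the Lie bracket.
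We abbreviate $\frac1N\sum_{i=1}^N$ by $\avg$.
The symbol $\Delta$ always denotes a difference, as in $\Delta w \coloneqq w' - w$.
For an orthogonal projection $\Pi$, we set $\Pi^\perp \coloneqq \id - \Pi$.
The constant $C$ may change from line to line and never depends on $N$.

\section{The Accelerated Stein Flow} \label{sec:flow}

Except in Section~\ref{subsec:bilinear}, we make the following assumption.
\begin{itemize}
\item[(A1)] The kernel $K \colon \R^d\times\R^d\to\R$ is symmetric, positive semidefinite and smooth, and it is bounded together with each of its derivatives.
The target is a probability density $\pi = e^{-f}$, where $f\in C^2(\R^d)$ has a bounded Hessian.
\end{itemize}
Let $(\HH,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be the reproducing kernel Hilbert space of vector fields with kernel $K\id$.
By (A1), it embeds continuously into $C_b^m(\R^d;\R^d)$ for every $m$.

\begin{definition}[Stein operator and KSD]
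The Stein operator is $\St\phi \coloneqq \dv\phi - \nabla f\cdot\phi$.
For $\mu\in\mathcal P_2$, the SVGD field $G[\mu]\in\HH$ and the kernel Stein discrepancy are given by
\[
\langle G[\mu],\phi\rangle = \int \St\phi\d\mu \quad \forall\phi\in\HH,
\qquad \KSD(\mu) \coloneqq \|G[\mu]\|.
\]
\end{definition}

A \emph{damping} is a continuous function $\alpha\colon(0,\infty)\to[0,\infty)$.
We set $\gamma(t,s) \coloneqq \exp(-\int_s^t\alpha_r\d r)$.
To include Nesterov's choice $\alpha_t = 3/t$, we always read an equation $\dot u_t = -\alpha_tu_t + b_t$ with $u_0=0$ as $u_t = \int_0^t\gamma(t,s)b_s\d s$.

\begin{definition}[Accelerated Stein flow {\cite{WL2022}, \cite[Ex.~4.1]{SL2025b}}]
Up to an irrelevant additive constant in $\Phi_t$, the accelerated Stein flow of $\KL(\cdot\mid\pi)$ is
\begin{equation} \label{eq:flow}
\begin{cases}
\partial_t\rho_t + \dv(\rho_tv_t) = 0,\\
\partial_t\Phi_t + \alpha_t\Phi_t + v_t\cdot\nabla\Phi_t + \log\rho_t + f = 0, \qquad \Phi_0 = 0,\\
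v_t = \int K(\cdot,y)\nabla\Phi_t(y)\rho_t(y)\d y.
\end{cases}
\end{equation}
\end{definition}

The second equation has no meaning when $\rho_t$ is an empirical measure.
In contrast to SVGD, the logarithm is not integrated against the kernel, so we cannot integrate by parts directly.

\section{Exact Particle Solutions} \label{sec:particles}

\subsection{A particle system without scores and matrix inversion}

Let $a$ solve
\[
\dot a_t = 1 - \alpha_ta_t, \qquad a_0 = 0.
\]
Thus $a_t = (1-e^{-\alpha t})/\alpha$ for constant damping, and $a_t = t/(r+1)$ for $\alpha_t = r/t$.
Along particle paths, $\log\rho_t$ changes at the rate $-\dv v_t$.
Hence, in the equation for $\Psi_t \coloneqq \Phi_t + a_t\log\rho_t$, the logarithm has the coefficient $\dot a_t + \alpha_ta_t - 1 = 0$, and we are left with
\begin{equation} \label{eq:Psi}
\partial_t\Psi_t + v_t\cdot\nabla\Psi_t = -\alpha_t\Psi_t - f - a_t\dv v_t.
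\end{equation}
This suggests giving each particle the momentum $\nabla\Psi_t$ rather than $\nabla\Phi_t$.

\begin{definition}[Characteristics]
A \emph{control} is an element $w\in L^2([0,T];\HH)$.
Its \emph{characteristic} starting at $x\in\R^d$ is the solution of
\begin{equation} \label{eq:char}
\begin{cases}
\dot X_t = w_t(X_t), & X_0 = x,\\
\dot P_t = -\alpha_tP_t - Dw_t(X_t)^\tT P_t - a_t\nabla\dv w_t(X_t) - \nabla f(X_t), & P_0 = 0.
\end{cases}
\end{equation}
The maps $g_t^w\colon x\mapsto X_t$ are diffeomorphisms.
For a smooth vector field $\phi$, we set
\[
h_t(\phi) \coloneqq P_t\cdot\phi(X_t) + a_t\dv\phi(X_t),
\qquad
\xi_t^w(x) \coloneqq K(\cdot,X_t)P_t + a_t\nabla_2K(\cdot,X_t)\in\HH,
\]
so that $h_t(\phi) = \langle\xi_t^w(x),\phi\rangle$ for $\phi\in\HH$.
\end{definition}

\begin{theorem}[Score-free form of the flow] \label{thm:exact}
For every damping and every $\mu_0\in\mathcal P_2$, there is a unique $v\in C([0,\infty);\HH)$ with
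\begin{equation} \label{eq:fixed}
v_t = \int\xi_t^v(x)\d\mu_0(x) \qquad \forall t\ge0.
\end{equation}
Let $\mu_t \coloneqq (g_t^v)_\#\mu_0$.
\begin{enumerate}
\item Suppose that $\mu_0$ has a positive density $\rho_0\in C^1\cap W^{1,1}$.
Then \eqref{eq:flow} has exactly one classical solution whose velocity lies in $C([0,\infty);\HH)$.
Its velocity is $v$, and $\rho_t$ is the density of $\mu_t$.
\item If $\mu_0 = \avg\delta_{x_i}$, then $\mu_t = \avg\delta_{X_t^i}$, where $(X^i,P^i)_{i=1}^N$ solves the closed system of ODEs given by \eqref{eq:char} with $x = x_i$ and
\begin{equation} \label{eq:particles}
w_t = v_t^N \coloneqq \frac1N\sum_{j=1}^N\Big(K(\cdot,X_t^j)P_t^j + a_t\nabla_2K(\cdot,X_t^j)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{subsec:proof_exact}.
\end{proof}

We denote the empirical measure of the particle system \eqref{eq:char}, \eqref{eq:particles} by $\mu_t^N$.

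\begin{example}[Gaussian kernel] \label{ex:Gauss}
Let $K(x,y) = e^{-|x-y|^2/2}$, $r_{ij} \coloneqq X^i - X^j$ and $K_{ij} \coloneqq K(X^i,X^j)$.
The particle system reads
\begin{align*}
\dot X^i &= \frac1N\sum_{j=1}^NK_{ij}\big(P^j + a\,r_{ij}\big),\\
\dot P^i &= -\alpha P^i - \nabla f(X^i) + \frac1N\sum_{j=1}^NK_{ij}\big(c_{ij}r_{ij} - a(P^i-P^j)\big),
\end{align*}
where $c_{ij} \coloneqq P^i\cdot P^j + a\,r_{ij}\cdot(P^i-P^j) + a^2(d+2-|r_{ij}|^2)$.
As for SVGD, evaluating the right-hand side takes $N$ gradients and $O(N^2d)$ further operations.
For $N=1$, we recover the Euclidean equation $\ddot X + \alpha_t\dot X + \nabla f(X) = 0$.
\end{example}

\begin{remark}[Related constructions]
Shifting a potential by a multiple of $\log\rho$ is a substitution of Hopf--Cole type, compare \cite{LL2021}.
Momenta that contain derivatives of Dirac masses are used in diffeomorphic image registration \cite{SNDP2013}.
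The observation here is that, for the KL divergence, the derivative part is a single explicit scalar shared by all particles.
\end{remark}

\begin{theorem}[Propagation of chaos] \label{thm:chaos}
Let $x_1,\dots,x_N$ be i.i.d.\ with law $\mu_0\in\mathcal P_2$, and let $v$ solve \eqref{eq:fixed}.
For every damping and every $T>0$, there is a constant $C_T$, independent of $N$, such that
\[
\E\bigg[\int_0^T\|v_t^N - v_t\|^2\d t + \sup_{t\le T}\max_i|X_t^i - g_t^v(x_i)|^2\bigg]\le\frac{C_T}N.
\]
\end{theorem}

\begin{proof}
See Section~\ref{subsec:proof_exact}.
\end{proof}

Note that the points $g_t^v(x_i)$ are i.i.d.\ samples from $\mu_t$.

\subsection{Comparison with ASVGD for the bilinear kernel} \label{subsec:bilinear}

Let $K(x,y) = x^\tT y + 1$ and $\pi = \mathcal N(0,\id)$.
This kernel is unbounded, but the ODEs \eqref{eq:char}, \eqref{eq:particles} still make sense.
Collect the positions in $\mathbf X\in\R^{N\times d}$ and let $\mathbf K$ be their Gram matrix.
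Without restarts and regularization, ASVGD is a time discretization of
\begin{equation} \label{eq:ASVGD}
\ddot{\mathbf X} = -\alpha\dot{\mathbf X} - \frac1N\mathbf K\mathbf X + \Big(1+\frac1{N^2}\tr(\mathbf V^\tT\mathbf K\mathbf V)\Big)\mathbf X,
\qquad \mathbf V = N\mathbf K^\dagger\dot{\mathbf X}, \qquad \dot{\mathbf X}_0 = 0,
\end{equation}
where $\dagger$ denotes the pseudoinverse, see \cite[Alg.~1 and App.~C.3--C.4]{SL2025b}.
All references to \cite{SL2025b} are to its arXiv version.

\begin{theorem}[Inconsistency and explosion of ASVGD] \label{thm:blowup}
Let $\alpha>0$ be constant and $\mathbf X_0 = \sigma_0\mathbf Z$, where $\sigma_0>0$ and the rows of $\mathbf Z$ have empirical mean zero and empirical covariance $\id$.
For $m\in\N$, consider
\begin{equation} \label{eq:sigma}
\ddot\sigma + \alpha\dot\sigma + \sigma^3 - \sigma = m\,\frac{\dot\sigma^2}\sigma, \qquad \dot\sigma_0 = 0.
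\end{equation}
\begin{enumerate}
\item For $m=1$, the solution $\sigma$ is global.
The accelerated Stein flow starting at $\mathcal N(0,\sigma_0^2\id)$ is $\mathcal N(0,\sigma_t^2\id)$, and the system \eqref{eq:char}, \eqref{eq:particles} has the solution $\mathbf X_t = \sigma_t\mathbf Z$.
\item The solution of \eqref{eq:ASVGD} is $\mathbf X_t = \sigma_t\mathbf Z$ with $m=d$, for every $N$.
\item For $m=d$, some $\sigma_0$ leads to $\sigma_t\to\infty$ in finite time if and only if $d\ge3$ and $\alpha^2<4(d-1)$.
In that case, every $\sigma_0\le\exp(-C_\alpha/(d-1))$ does so, where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{subsec:proof_blowup}.
\end{proof}

For instance, the asymptotically optimal damping $\alpha = \sqrt8$ from \cite[Thm.~5.2]{SL2025b} permits explosion in every dimension $d\ge4$.
In high dimension, an initial variance of $1 - C/d$ is already small enough.

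\begin{remark}[Origin of the discrepancy]
Differentiating $K(X_t,y)\nabla\Phi_t(y)$ through $X_t$ gives $(\nabla_1K\cdot\dot X_t)\nabla\Phi_t$.
The proof of \cite[Lemma~4.1]{SL2025b} uses $(\nabla\Phi_t\cdot\dot X_t)\nabla_1K$ instead, and a second term is transposed in the same way.
These expressions agree for $d=1$.
The discrepancy is quadratic in the momentum, so it is invisible after linearizing at equilibrium.
Theorem~\ref{thm:blowup} makes no claim about ASVGD with restarts.
\end{remark}

\section{Finite-Particle Convergence for Arbitrary Constant Damping} \label{sec:rate}

We now return to (A1), fix $\alpha_t\equiv\alpha>0$, and add the following assumption.
\begin{itemize}
\item[(A2)] We have $\int e^{\kappa|x|^2}\d\pi<\infty$ for some $\kappa>0$, and $\pi$ is the only $\mu\in\mathcal P_2$ with $\KSD(\mu)=0$.
\end{itemize}
The second condition holds for translation invariant kernels whose spectral measure has full support, such as the Gaussian and inverse multiquadric kernels, compare \cite{GM2017}.
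Indeed, $\KSD(\mu)=0$ then forces the Fourier transform of $\nabla\mu+\mu\nabla f$ to vanish, so $e^f\mu$ is constant.
Multimodal targets are allowed, for example finite Gaussian mixtures with a common covariance.

\begin{theorem}[Monte Carlo rate with momentum] \label{thm:main}
Assume (A1) and (A2), and let $\alpha>0$.
Let $x_1,\dots,x_N$ be i.i.d.\ with a density $\rho_0$ such that $\int(\rho_0/\pi)^s\rho_0\d x<\infty$ for some $s>0$.
There are $c,C>0$, independent of $N$, such that with probability at least $1-2e^{-N}$,
\[
\int_0^{cN}\KSD^2(\mu_t^N)\d t\le C
\qquad\text{and}\qquad
\sup_{t\le cN}\int|x|^2\d\mu_t^N\le C.
\]
On this event, the following statements hold.
\begin{enumerate}
\item For every $T\le cN$, we have $\KSD\big(\frac1T\int_0^T\mu_t^N\d t\big)\le\sqrt{C/T}$.
For $T=cN$, this is $O(N^{-1/2})$.
\item For every $\eps>0$, the set $\{t\le cN: W_1(\mu_t^N,\pi)>\eps\}$ has Lebesgue measure at most $C_\eps$, independently of $N$.
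\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{subsec:proof_main}.
\end{proof}

Every Gaussian $\rho_0$ is admissible, since $f$ grows at most quadratically.

\begin{remark}[Comparison with SVGD]
The orders in $T$ and $N$ are those of \cite[Thm.~1]{BBG2025}, which holds in expectation.
The proof there rests on a differential inequality for the joint entropy of the positions, and no such inequality holds with momentum.
To see this, take $N=1$, $\pi=\mathcal N(0,\id)$ and $\alpha<2$ in Example~\ref{ex:Gauss}.
All trajectories pass through the origin at the same time, and the relative entropy is then infinite.
On the other hand, the constants in \cite{BBG2025} are explicit, whereas ours come in part from a compactness argument.
\end{remark}

Our substitute for the joint entropy is a volume estimate.
Given $\bx=(x_1,\dots,x_N)$, write $g_t \coloneqq g_t^{v^N}$, and let $Dg_t$ be its spatial Jacobian with the field $v^N$ held fixed.
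For $R\ge1$ and $T\in\N$, set
\[
\mathcal A_T \coloneqq \Big\{\bx\in\R^{Nd}: \int_0^T\|v_t^N\|^2\d t\le R,\ \ \sup_{t\le T}\avg\jb{X_t^i}^2\le R\Big\}.
\]
Finally, let $\tilde\pi \coloneqq Z^{-1}e^{\kappa\jb{\cdot}^2}\pi$, where $Z$ makes $\tilde\pi$ a probability density.

\begin{prop}[Volume estimate] \label{prop:volume}
For every $R\ge1$, there is a constant $C$ such that for all $N,T\in\N$,
\[
\int_{\mathcal A_T}\prod_{i=1}^N\tilde\pi(X_T^i)\det Dg_T(x_i)\d\bx\le e^{N+CT}.
\]
\end{prop}

\begin{proof}
See Sections~\ref{subsec:modes} and~\ref{subsec:proof_volume}.
\end{proof}

If $g_T$ did not depend on $\bx$, the integral would be at most one.
The proposition thus limits how well the flow can fit itself to its own sample.
The determinants $\det Dg_T(x_i)$ also appear in Stein variational importance sampling \cite{HL2017}.

\begin{remark}[Idea of the proof]
We recover the history of the velocity field from the final positions and a few more numbers.
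Outside a set of times of bounded measure, the particles are nearly at rest and nearly distributed according to $\pi$.
There the equation for the history is close to a linear equation with constant coefficients.
In an exponentially weighted norm, this linear equation is invertible up to a correction of bounded rank.
The remaining times add only finitely many directions, by compactness.
Finite-dimensional reductions of this kind go back to the determining modes of Foias and Prodi \cite{FP1967}.
Making a map invertible by adding finitely many inputs and outputs is known as a Grushin problem \cite{SZ2007}.
\end{remark}

\section{Conclusion and future directions} \label{sec:conclusion}

We showed that the accelerated Stein flow has exact particle solutions, whose cost per evaluation is of the same order as that of SVGD.
They converge to the flow for every damping, and for every constant damping they reach the Monte Carlo rate in KSD.

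Our results are in continuous time, and they do not assert that momentum improves the worst-case rate of SVGD.
It remains to make the dependence of the constants on $d$ and $\alpha$ explicit, and to extend Theorem~\ref{thm:main} to horizons $T\gg N$, vanishing damping and time discretizations.
We have not compared the new system with ASVGD numerically.

\appendix

\section{Standard facts and auxiliary lemmas}

Let $A$ be a Hilbert--Schmidt operator with eigenvalues $\nu_j\in\mathbb C$, counted with algebraic multiplicity.
Then $\sum_j|\nu_j|^2\le\|A\|_{\mathrm{HS}}^2$, and the Carleman determinant $\det_2(\id+A) \coloneqq \prod_j(1+\nu_j)e^{-\nu_j}$ is continuous in the Hilbert--Schmidt norm \cite[Chs.~1 and~9]{S2005}.

\begin{lemma}[Lower bound for a determinant] \label{lem:det}
On a real Hilbert space, let $\mathcal V$ be Hilbert--Schmidt with spectral radius zero, and let $\mathcal F$ have finite rank.
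Suppose that $\mathcal M \coloneqq \id-\mathcal V+\mathcal F$ satisfies $\|\mathcal M^{-1}\|\le L$.
Then
\[
\log\big|\det\big(\id+(\id-\mathcal V)^{-1}\mathcal F\big)\big|\ge\tr\mathcal F - C_L\|\mathcal M-\id\|_{\mathrm{HS}}^2,
\]
where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
The identity
\[
{\det}_2(\mathcal M)\,e^{\tr\mathcal F} = {\det}_2(\id-\mathcal V)\det\big(\id+(\id-\mathcal V)^{-1}\mathcal F\big)
\]
holds by linear algebra for finite-rank approximations of $\mathcal V$, and hence for $\mathcal V$ by continuity.
Here $\det_2(\id-\mathcal V)=1$.
Every eigenvalue $\nu$ of $\mathcal M-\id$ satisfies $|1+\nu|\ge1/L$, so that $\log|1+\nu|-\operatorname{Re}\nu\ge-C_L|\nu|^2$.
It remains to sum over the eigenvalues.
\end{proof}

\begin{lemma}[Estimates along characteristics] \label{lem:char}
Let $w,w'$ be controls whose squared $L^2$ norms are at most $R$.
Let $(X,P,\xi)$ and $(X',P',\xi')$ be characteristics for $w$ and $w'$, with possibly different starting points.
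For all $s,t\in[0,T]$,
\begin{gather}
|X_t-X_s|\le C\sqrt{|t-s|},\qquad |P_t|\le C\jb{X_t},\qquad
\|\Delta\xi_t\|\le C\big(|\Delta P_t|+\jb{X_t}|\Delta X_t|\big), \label{eq:basic}\\
|\Delta X_t|\le e^{C\sqrt{|t-s|}}|\Delta X_s|+C\Big|\int_s^te^{C\sqrt{|t-r|}}\|\Delta w_r\|\d r\Big|, \label{eq:dX}\\
|\Delta P_t|\le C\jb{X_t}\int_0^t\gamma(t,r)e^{C\sqrt{t-r}}\big(\|\Delta w_r\|+(1+\|w_r\|)|\Delta X_r|\big)\d r. \label{eq:dP}
\end{gather}
If $X_0=X_0'$, then
\begin{equation} \label{eq:forward}
|\Delta X_t|\le C\beta_t,\qquad \|\Delta\xi_t\|\le C\jb{X_t}\beta_t,
\qquad\text{where } \beta_t \coloneqq \int_0^te^{t-r}\|\Delta w_r\|\d r.
\end{equation}
The constant $C$ depends on $K,f,R$ and $T$.
If $\alpha_t\equiv\alpha>0$, it can be chosen to depend on $\alpha$ instead of $T$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\int_s^t\|w_r\|\d r|\le\sqrt{R|t-s|}$, and likewise for $w'$.
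This gives the first bound in \eqref{eq:basic}, and hence $\jb{X_r}\le e^{C\sqrt{|t-r|}}\jb{X_t}$.
It also bounds the Gr\"onwall factors coming from $Dw$ and $Dw'$ by $e^{C\sqrt{|t-r|}}$, which proves \eqref{eq:dX}.
In both cases of the lemma, we have
\begin{equation} \label{eq:integrable}
a_t\le C, \qquad \int_0^t\gamma(t,r)e^{C\sqrt{t-r}}(1+\|w_r\|)\d r\le C.
\end{equation}
The source term in the linear equation for $P$ is at most $C\jb{X_r}(1+\|w_r\|)$.
So $|P_t|\le C\jb{X_t}$, and the bound on $\Delta\xi_t$ follows from the definition of $h_t$.
Subtracting the equations for $P$ and $P'$ yields
\[
\Big|\frac{\mathrm d}{\mathrm dr}\Delta P_r+\alpha_r\Delta P_r+Dw_r'(X_r')^\tT\Delta P_r\Big|
\le C\jb{X_r}\big(\|\Delta w_r\|+(1+\|w_r\|)|\Delta X_r|\big),
\]
which gives \eqref{eq:dP}.
Finally, \eqref{eq:forward} follows from \eqref{eq:basic}--\eqref{eq:dP} and \eqref{eq:integrable}, because $\beta$ is nondecreasing.
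\end{proof}

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:chaos}} \label{subsec:proof_exact}

\begin{proof}
\begin{enumerate}
\item \textbf{Momentum identity.}
We have $\dv[w,\phi] = w\cdot\nabla\dv\phi-\phi\cdot\nabla\dv w$.
Differentiating $h_t(\phi)$ along \eqref{eq:char} therefore gives, for every control $w$,
\begin{equation} \label{eq:momentum}
\frac{\mathrm d}{\mathrm dt}h_t(\phi) = -\alpha_th_t(\phi)+\St\phi(X_t)+h_t([w_t,\phi]).
\end{equation}

\item \textbf{Existence and uniqueness.}
Fix $T$, and let $\chi$ be the metric projection onto a closed ball of $\HH$ centered at zero.
By \eqref{eq:forward}, Picard iteration yields a solution $v\in C([0,T];\HH)$ of $v_t=\int\xi_t^{\chi(v)}\d\mu_0$.
Let $\mu_t$ be the image of $\mu_0$ under the flow of $\chi(v)$.
Since $\chi(v_t)$ is a scalar multiple of $v_t$, their bracket vanishes, and \eqref{eq:momentum} gives
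\begin{equation} \label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\frac12\|v_t\|^2 = -\alpha_t\|v_t\|^2+\langle G[\mu_t],v_t\rangle.
\end{equation}
For $p\in\{1,2\}$, let $m_p(t) \coloneqq (\int\jb x^p\d\mu_t)^{1/p}$.
Then $\|G[\mu_t]\|\le Cm_p(t)$ and $|\dot m_p(t)|\le C\|v_t\|$.
Hence
\begin{equation} \label{eq:growth}
\|v_t\|^2+m_p(t)^2\le e^{C(t-s)}\big(\|v_s\|^2+m_p(s)^2\big),\qquad s\le t,
\end{equation}
where $C$ depends only on $K$ and $f$.
So the truncation is inactive if the ball is large enough.
Uniqueness follows from \eqref{eq:forward} and Gr\"onwall's inequality.
For an empirical measure $\mu_0$, equation \eqref{eq:fixed} is \eqref{eq:particles}.

\item \textbf{Equivalence with the flow.}
Given any $v\in C([0,\infty);\HH)$, write $g_t=g_t^v$.
The first two equations in \eqref{eq:flow} are solved uniquely along characteristics.
They give $\rho_t=(g_t)_\#\rho_0$ and, by \eqref{eq:Psi},
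\[
\Psi_t(g_t(x)) = -\int_0^t\gamma(t,s)\,(f+a_s\dv v_s)(g_s(x))\d s.
\]
By \eqref{eq:char}, the gradient of the right-hand side is $Dg_t(x)^\tT P_t$.
Thus $\nabla\Psi_t(X_t)=P_t$.
The derivatives of $g_t^{-1}$ are bounded, so $\rho_t\in W^{1,1}$, and an integration by parts yields
\[
\int K(\cdot,y)\nabla\Phi_t\,\rho_t\d y = \int K(\cdot,y)\big(\rho_t\nabla\Psi_t-a_t\nabla\rho_t\big)\d y = \int\xi_t^v\d\mu_0.
\]
The third equation in \eqref{eq:flow} is therefore equivalent to \eqref{eq:fixed}.

\item \textbf{Propagation of chaos.}
Let $\theta_t \coloneqq \avg\xi_t^v(x_i)-v_t$.
This is an average of i.i.d.\ centered elements of $\HH$, so $\E\|\theta_t\|^2\le C_T/N$ by \eqref{eq:basic}.
Let $D \coloneqq \avg\jb{x_i}-\E\jb{x_1}$.
On $\{D\le1\}$, the bound \eqref{eq:growth} with $p=1$ lets us apply Lemma~\ref{lem:char} to $v$ and $v^N$ with a deterministic $R$.
Then $\|v_t^N-v_t\|\le C_T\beta_t+\|\theta_t\|$.
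By Gr\"onwall's inequality and \eqref{eq:forward}, the random variable in Theorem~\ref{thm:chaos} is at most $C_T\int_0^T\|\theta_t\|^2\d t$.
On $\{D>1\}$, it is at most $C_TD^2$ by \eqref{eq:growth}.
Since $\E D^2\le C/N$, the claim follows. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blowup}} \label{subsec:proof_blowup}

\begin{proof}
With $u \coloneqq \dot\sigma/\sigma$ and $n \coloneqq m-1$, equation \eqref{eq:sigma} becomes
\begin{equation} \label{eq:u}
\dot u = nu^2-\alpha u+1-\sigma^2,\qquad u_0=0.
\end{equation}
\begin{enumerate}
\item For $n=0$, the quantity $\frac12u^2+\frac12\sigma^2-\log\sigma$ is nonincreasing, so the solution is global.
By \cite[Thm.~5.1]{SL2025b}, the flow is $\mathcal N(0,\Sigma_t\id)$, where
\[
\dot\Sigma=4\Sigma^2S,\qquad \dot S=-\alpha S-4\Sigma S^2-\tfrac12(1-\Sigma^{-1}),\qquad S_0=0.
\]
Putting $\Sigma=\sigma^2$ and $u=2\Sigma S$ gives \eqref{eq:u} with $n=0$.
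For the particle system, the ansatz $X^i=\sigma Z^i$, $P^i=pZ^i$ gives $v^N(x)=ux$ with $u=\sigma p+a$, and $\dot p=-\alpha p-up-\sigma$.
This again leads to \eqref{eq:u} with $n=0$.

\item Near $\mathbf X=\sigma\mathbf Z$, the matrix $\mathbf K$ has constant rank $d+1$, so \eqref{eq:ASVGD} has unique local solutions.
For $\mathbf X=\sigma\mathbf Z$, we have $\mathbf K\mathbf Z=N\sigma^2\mathbf Z$.
Hence $\mathbf V=\dot\sigma\sigma^{-2}\mathbf Z$ and $N^{-2}\tr(\mathbf V^\tT\mathbf K\mathbf V)=d\,\dot\sigma^2/\sigma^2$, which gives \eqref{eq:sigma} with $m=d$.

\item Let $n=d-1\ge1$.
If $\alpha^2\ge4n$, then $u$ stays below a positive root of $nu^2-\alpha u+1$.
So $\sigma$ grows at most exponentially, and there is no explosion.
In general, $\psi \coloneqq \sigma^{-n}$ solves
\begin{equation} \label{eq:psi}
\ddot\psi+\alpha\dot\psi = n\big(\psi^{1-2/n}-\psi\big).
\end{equation}
For $n=1$, the quantity $\frac12\dot\psi^2+\frac12\psi^2-\log\psi$ is nonincreasing, so again there is no explosion.

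Now let $n\ge2$ and $4n>\alpha^2$.
The energy of \eqref{eq:psi} bounds $\psi$ and $|\dot\psi|$ from above.
A solution can thus cease to exist only through $\psi\to0$, that is, $\sigma\to\infty$.
Suppose that the solution is global.
The function $n(1-e^{-2l/n})$ is increasing in $n$ and in $l>0$, and it tends to $n$ as $l\to\infty$.
Considering the smallest admissible integer $n$, we find $l_0,\eps>0$, depending only on $\alpha$, such that this function is at least $\alpha^2/4+\eps$ for $l\ge l_0$.
As long as $\log\psi\ge l_0$, the function $W \coloneqq -\dot\psi/\psi=nu$ therefore satisfies
\[
\dot W = W^2-\alpha W+n(1-\psi^{-2/n})\ge\eps.
\]
Set $C_\alpha \coloneqq l_0+(\alpha+3)^2/\eps$, and assume that $\log\psi_0\ge C_\alpha$.
Then $W$ reaches $\alpha+3$ within time $(\alpha+3)/\eps$, while $\log\psi$ is still at least $l_0$.
At that time, $\dot\psi+\alpha\psi=-3\psi\le-3$.

By concavity, the right-hand side of \eqref{eq:psi} is at most $2(1-\psi)$.
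So $\dot\psi+\alpha\psi\le-3$ persists until a time $t_1$ with $\psi_{t_1}=1$, and $\dot\psi_t\le-3+2(t-t_1)$ afterwards.
This gives $\psi_{t_1+1}\le-1$, a contradiction. \qedhere
\end{enumerate}
\end{proof}

\subsection{Finitely many determining modes} \label{subsec:modes}

From now on, the damping is a constant $\alpha>0$, assumption (A2) holds, and $R\ge1$ is fixed.
Constants may depend on $K,f,\alpha,\kappa$ and $R$, but not on $N$ or $T\in\N$.

\paragraph{The equilibrium operator}
For $\mu\in\mathcal P_2$, define the operator $J[\mu]$ on $\HH$ by
\[
\langle J[\mu]u,\phi\rangle \coloneqq -\int u\cdot\nabla\St\phi\d\mu.
\]
Since $|\nabla\St\phi(x)|\le C\jb x\|\phi\|$, we have $\|J[\mu]\|\le C\int\jb x\d\mu$.
If $\mu_t$ is transported by $w_t$, then
\begin{equation} \label{eq:Gdot}
\frac{\mathrm d}{\mathrm dt}G[\mu_t] = -J[\mu_t]w_t.
\end{equation}
For $J \coloneqq J[\pi]$, an integration by parts gives $\langle Ju,\phi\rangle=\int\St u\,\St\phi\d\pi$.
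So $J$ is symmetric and positive semidefinite.
It is compact, because $\tr J\le C\int\jb x^2\d\pi$.

\begin{lemma}[Small KSD] \label{lem:compact}
If $(\mu_n)$ has bounded second moments and $\KSD(\mu_n)\to0$, then $W_1(\mu_n,\pi)\to0$ and $\|J[\mu_n]-J\|\to0$.
\end{lemma}

\begin{proof}
The sequence is relatively compact in $W_1$, and its limit points lie in $\mathcal P_2$.
Since $\St\phi$ is continuous and grows at most linearly, every limit point has zero KSD, and so equals $\pi$.
The functions $u\cdot\nabla\St\phi$ with $\|u\|,\|\phi\|\le1$ are locally equicontinuous and bounded by $C\jb x$.
Hence their integrals converge uniformly.
\end{proof}

Consequently,
\[
\omega(r) \coloneqq \sup\Big\{\|J[\mu]-J\|: \int\jb x^2\d\mu\le8R,\ \KSD(\mu)\le r\Big\}\to0
\qquad\text{as } r\to0,
\]
with the convention $\sup\emptyset=0$.
Fix $\lambda\in(0,\alpha/2)$ such that $\lambda(\alpha-\lambda)$ is not in the spectrum of $J$.
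Let $\mathcal X$ be the space $L^2([0,T];\HH)$ with the norm
\[
\|w\|_*^2 \coloneqq \int_0^Te^{2\lambda t}\|w_t\|^2\d t,
\]
which we also use for scalar functions.
On $\mathcal X$, define
\[
(\mathcal Ew)_t \coloneqq \int_0^te^{-\alpha(t-s)}w_s\d s,
\qquad
(\mathcal Tw)_t \coloneqq \int_t^Tw_s\d s.
\]
By Young's inequality, $\|\mathcal E\|\le1/(\alpha-\lambda)$ and $\|\mathcal T\|\le1/\lambda$.

\begin{lemma}[Invertibility up to bounded rank] \label{lem:L}
There are constants $L$ and $k$ such that, for every $T$, some operator $\mathcal L$ on $\mathcal X$ satisfies $\|\mathcal L\|,\|\mathcal L^{-1}\|\le L$ and $\operatorname{rank}(\mathcal L-\id+\mathcal EJ\mathcal T)\le k$.
\end{lemma}

\begin{proof}
We define $\mathcal L$ separately on each direction of an orthonormal eigenbasis of $J$.
If the eigenvalue $\nu$ is at most $\lambda(\alpha-\lambda)/2$, then $\|\nu\mathcal E\mathcal T\|\le1/2$, and we keep $\id-\nu\mathcal E\mathcal T$.
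Only finitely many directions remain.

After conjugation with $e^{\lambda t}$, the scalar operators $\mathcal E$ and $\mathcal T$ are right inverses of $\partial_t+\alpha-\lambda$ and $\lambda-\partial_t$.
In the remaining directions, we replace them by the inverses with periodic boundary conditions on $[0,T]$.
Each replacement is a perturbation of rank one.
The new operator is diagonal in the Fourier basis, with eigenvalues
\[
1-\frac\nu{(\alpha-\lambda+i\tau)(\lambda-i\tau)},\qquad \tau\in\frac{2\pi}T\mathbb Z.
\]
Since $2\lambda\ne\alpha$, the denominator is real only at $\tau=0$, where it equals $\lambda(\alpha-\lambda)\ne\nu$.
This expression thus has no zero on $\R$, and it tends to one as $|\tau|\to\infty$.
Its modulus is therefore bounded above and away from zero, independently of $T$.
\end{proof}

\paragraph{Parametrization by final positions}
Consider a pair $(\bz,w)\in\R^{Nd}\times\mathcal X$.
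Let $(X^i,P^i)$ be the characteristics of $w$ that \emph{end} at $X_T^i=z_i$, still with $P_0^i=0$.
Let $\mu_t$ be their empirical measure, $G_t \coloneqq G[\mu_t]$ and $\eta(\bz,w)_t \coloneqq \avg\xi_t^i$.
By \eqref{eq:momentum},
\[
\eta(\bz,w)=\mathcal E\,\Gamma(\bz,w),
\qquad\text{where}\quad
\langle\Gamma(\bz,w)_t,\phi\rangle \coloneqq \avg\big(\St\phi(X_t^i)+h_t^i([w_t,\phi])\big).
\]
Given $\ell\in\N$ and $\delta>0$, we call an interval $[n,n+1]$ with $n\in\{0,\dots,T-1\}$ \emph{good} if
\[
[n-\ell,n+1+\ell]\subset[0,T]
\qquad\text{and}\qquad
\int_{n-\ell}^{n+1+\ell}\big(\|w_t\|^2+\|G_t\|^2\big)\d t<\delta^2.
\]
Let $B$ be a union of such unit intervals, with total length $|B|$.
The pair is \emph{$B$-admissible} if
\[
\int_0^T\|w_t\|^2\d t<2R,\qquad \sup_{t\le T}\avg\jb{X_t^i}^2<2R,
\]
and every unit interval not contained in $B$ is good.
These conditions are open.

\begin{lemma}[Comparison with equilibrium] \label{lem:lin}
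There is a constant $C_0$ with the following property.
For every $\eps>0$, there are $\ell$, $\delta$ and a finite-rank orthogonal projection $\Pi_0$ on $\HH$, independent of $N$, $T$ and $B$, such that for any two $B$-admissible pairs $(\bz,w)$ and $(\bz,w')$, the error
\[
\err \coloneqq \Gamma(\bz,w')-\Gamma(\bz,w)-J\mathcal T\Delta w
\]
satisfies
\[
\|\err\|_*\le C_0\|\Delta w\|_*,\qquad
\|\Pi_0^\perp\err\|_*\le\eps\|\Delta w\|_*,\qquad
\|\mathbf 1_{B^c}\,\err\|_*\le\eps\|\Delta w\|_*.
\]
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \textbf{Backward estimates.}
Let
\[
q_t \coloneqq \int_0^Te^{\lambda(s-t)-\lambda|s-t|/2}\|\Delta w_s\|\d s.
\]
The Young and Cauchy--Schwarz inequalities give
\begin{equation} \label{eq:q}
\|q\|_*+\sup_te^{\lambda t}q_t\le C\|\Delta w\|_*.
\end{equation}
By inspection of the integrand,
\[
\int_t^T\|\Delta w_s\|\d s\le q_t,\qquad
q_r\le e^{3\lambda(t-r)/2}q_t\ \ (r\le t),\qquad
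q_r\le e^{-\lambda(r-t)/2}q_t\ \ (r\ge t).
\]
We apply \eqref{eq:dX} with $s=T$, and then \eqref{eq:dP}.
Since $3\lambda/2<\alpha$, we obtain
\begin{equation} \label{eq:backward}
|\Delta X_t^i|\le Cq_t,\qquad |\Delta P_t^i|\le C\jb{X_t^i}q_t.
\end{equation}

\item \textbf{The first two bounds.}
Let $\|\phi\|\le1$.
Suppressing the particle index, we write $\langle\Delta\Gamma_t,\phi\rangle=\avg(A_1+A_2+A_3)$ with
\[
A_1 \coloneqq \St\phi(X_t')-\St\phi(X_t),\qquad
A_2 \coloneqq h_t([\Delta w_t,\phi]),\qquad
A_3 \coloneqq (h_t'-h_t)([w_t',\phi]).
\]
Let $\zeta_t \coloneqq \|\Delta w_t\|+(1+\|w_t'\|)q_t$.
Then $\|\zeta\|_*\le C\|\Delta w\|_*$ by \eqref{eq:q}.
By \eqref{eq:basic} and \eqref{eq:backward},
\[
|A_1|+|A_2|+|A_3|\le C\big(\jb{X_t}+\jb{X_t'}\big)\|\phi\|_{C^3([X_t,X_t'])}\,\zeta_t,
\]
where the derivatives of $\phi$ are evaluated on the segment from $X_t$ to $X_t'$.
Averaging proves the first bound.

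Let $O$ be the closed ball of radius $\varrho$ around the origin.
By the second moment bound, the particles with $X_t\notin O$ or $X_t'\notin O$ contribute at most $C\zeta_t/\varrho$ to the average.
Hence
\[
|\langle\err_t,\phi\rangle|\le C\big(\varrho^{-1}+\|\phi\|_{C^3(O)}+\|J\phi\|\big)\zeta_t.
\]
Both $J$ and the restriction $\HH\to C^3(O)$ are compact.
Choosing first $\varrho$ and then $\Pi_0$, we make the bracket arbitrarily small for all unit vectors $\phi\in\ker\Pi_0$.
This proves the second bound.

\item \textbf{The terms $A_2$ and $A_3$ on a good interval.}
Let $I$ be good for both pairs and $t\in I$.
By \eqref{eq:Gdot}, we have $\|G_t\|\le C\delta$.
Next, $\avg|A_3|\le C\|w_t'\|q_t$, and $e^{\lambda t}q_t$ varies by a bounded factor on $I$.
Therefore,
\[
\int_Ie^{2\lambda t}\|w_t'\|^2q_t^2\d t\le C\delta^2\int_Ie^{2\lambda t}q_t^2\d t.
\]
For $A_2$, set $U_t \coloneqq P_t+a_t\nabla f(X_t)$, so that $h_t(\psi)=U_t\cdot\psi(X_t)+a_t\St\psi(X_t)$.
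By \eqref{eq:char},
\[
\dot U=-\alpha U-Dw^\tT P-a\nabla\dv w+a\nabla^2f\,w,\qquad U_0=0.
\]
It follows that
\[
\avg|U_t|\le C\int_0^te^{-\alpha(t-s)}\|w_s\|\d s\le C(\delta+e^{-\alpha\ell}).
\]
Moreover, $\St[u,\phi]=u\cdot\nabla\St\phi-\phi\cdot\nabla\St u$.
Since $J$ is symmetric, this gives $|\int\St[u,\phi]\d\mu_t|\le2\omega(C\delta)\|u\|$ for all $u\in\HH$.
Thus
\[
|\avg A_2|\le C\big(\delta+e^{-\alpha\ell}+\omega(C\delta)\big)\|\Delta w_t\|.
\]

\item \textbf{The term $A_1$ on a good interval.}
The points $X_t$ and $X_t'$ may be far apart, so we introduce an intermediate path.
Let $Y$ solve $\dot Y_s=w_s'(Y_s)$ on $[t,t+\ell]$ with $Y_{t+\ell}=X_{t+\ell}$, and let $u \coloneqq \int_t^{t+\ell}\Delta w_s\d s$.
By \eqref{eq:dX} and step 1,
\begin{equation} \label{eq:far}
|X_t'-Y_t|+\|u-(\mathcal T\Delta w)_t\|\le Ce^{C\sqrt\ell}q_{t+\ell}\le Ce^{C\sqrt\ell-\lambda\ell/2}q_t.
\end{equation}
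For $s\in[t,t+\ell]$, we have $|Y_s-X_s|\le C_\ell q_t$, and both points lie within distance $C_\ell\delta$ of $X_{t+\ell}$.
For every $y$ on the segment $[X_t,Y_t]$, it follows that
\[
|Y_t-X_t+u(y)|\le\int_t^{t+\ell}\Big(|w_s'(Y_s)-w_s'(X_s)|+|\Delta w_s(X_s)-\Delta w_s(y)|\Big)\d s\le C_\ell\delta q_t.
\]
Take $\delta$ so small that $|Y_t-X_t|\le C_\ell\delta\le1$.
For $\sigma\in[0,1]$, let $\mu^\sigma$ be the empirical measure of the points $X_t^i+\sigma(Y_t^i-X_t^i)$.
Then $\int\jb x^2\d\mu^\sigma\le8R$ and $\KSD(\mu^\sigma)\le C_\ell\delta$.
Integrating $\nabla\St\phi$ along the segments yields
\[
\Big|\avg\big(\St\phi(Y_t)-\St\phi(X_t)\big)-\int_0^1\langle J[\mu^\sigma]u,\phi\rangle\d\sigma\Big|\le C_\ell\delta q_t.
\]
Together with \eqref{eq:far} and $\|u\|\le q_t$, this shows
\[
\big|\avg A_1-\langle J(\mathcal T\Delta w)_t,\phi\rangle\big|
\le\Big(Ce^{C\sqrt\ell-\lambda\ell/2}+C_\ell\delta+\omega(C_\ell\delta)\Big)q_t.
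\]
We combine this with step 3, take the supremum over $\phi$, and integrate over the unit intervals outside $B$.
Choosing first $\ell$ large and then $\delta$ small proves the third bound. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Determining modes] \label{lem:modes}
There are $\ell$, $\delta$ and $C$ such that, for all $T$ and $B$, there is a subspace $\mathcal Y\subset\mathcal X$ with $\dim\mathcal Y\le C(1+|B|)$ and the following property.
Let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and set
\[
\Lambda_\bz(w) \coloneqq \Pi^\perp\big(w-\eta(\bz,w)\big)+\Pi\mathcal Lw.
\]
Then any two $B$-admissible pairs $(\bz,w)$ and $(\bz,w')$ satisfy
\begin{equation} \label{eq:contraction}
\|\Lambda_\bz(w')-\Lambda_\bz(w)-\mathcal L\Delta w\|_*\le\frac1{2L}\|\Delta w\|_*.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lin} with $\eps$ so small that $(C_0+2/(\alpha-\lambda))\eps\le1/(2L)$.
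The operator $\mathcal E\mathbf 1_B\Pi_0$ has squared Hilbert--Schmidt norm at most $|B|\operatorname{rank}(\Pi_0)/(2(\alpha-\lambda))$.
So at most $C|B|$ of its singular values exceed $\eps$.
Let $\mathcal Y$ be spanned by the corresponding left singular vectors and the range of $\mathcal L-\id+\mathcal EJ\mathcal T$.

Then $\|\Pi^\perp\mathcal E\mathbf 1_B\Pi_0\|\le\eps$ and $\Pi^\perp\mathcal L=\Pi^\perp(\id-\mathcal EJ\mathcal T)$.
By the latter identity, the left-hand side of \eqref{eq:contraction} equals $\|\Pi^\perp\mathcal E\,\err\|_*$.
The claim now follows from Lemma~\ref{lem:lin} and the decomposition
\[
\err=\mathbf 1_{B^c}\,\err+\mathbf 1_B\Pi_0^\perp\err+\mathbf 1_B\Pi_0\,\err. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:volume}} \label{subsec:proof_volume}

\begin{proof}
\begin{enumerate}
\item \textbf{Few intervals are bad.}
Let $\bx\in\mathcal A_T$, $v \coloneqq v^N$ and $G_t \coloneqq G[\mu_t^N]$.
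The moment bound gives $\|G_t\|\le C$, and then \eqref{eq:energy} gives $\|v_t\|\le C$.
By \eqref{eq:momentum}, \eqref{eq:basic} and \eqref{eq:Gdot}, we have $\|\dot v_t-G_t\|\le C\|v_t\|$ and $\|\dot G_t\|\le C\|v_t\|$.
Hence
\[
\frac{\mathrm d}{\mathrm dt}\langle G_t,v_t\rangle\ge\frac12\|G_t\|^2-C\|v_t\|^2,
\]
and integration yields
\begin{equation} \label{eq:KSD}
\int_0^T\|G_t\|^2\d t\le C\qquad\forall\bx\in\mathcal A_T.
\end{equation}
Take $\ell$ and $\delta$ from Lemma~\ref{lem:modes}.
Let $B(\bx)$ be the union of the unit intervals that are not good when $\delta$ is replaced by $\delta/2$.
By \eqref{eq:KSD} and the definition of $\mathcal A_T$, we have $|B(\bx)|\le C$.
There are at most $2^T$ possible sets $B$.
It thus suffices to bound the integral over each nonempty Borel set $\mathcal A \coloneqq \{\bx\in\mathcal A_T:B(\bx)=B\}$.
The corresponding space $\mathcal Y$ has dimension at most $C$.

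\item \textbf{Additional inputs.}
For $\theta\in\mathcal Y$, consider the particle system \eqref{eq:char} started at $\bx$ and driven by
\begin{equation} \label{eq:perturbed}
w_t=\avg\xi_t^w(x_i)+\theta_t.
\end{equation}
This is a Carath\'eodory ODE whose solution is a $C^1$ function of $(\bx,\theta)$ wherever it exists.
Let $\bx\in\mathcal A$.
As long as $\int_0^t\|w_s\|^2\d s\le2R$, we can apply \eqref{eq:forward} to $v$ and $w$, and obtain $\|w_t-v_t\|\le C\beta_t+\|\theta_t\|$.
Since $\dot\beta_t=\beta_t+\|w_t-v_t\|$, Gr\"onwall's inequality gives
\[
\sup_t\beta_t+\|w-v\|_{L^2}\le e^{CT}\|\theta\|_*.
\]
Let $\mathcal O$ be the ball of radius $e^{-C_1T}$ around zero in $\mathcal Y$, with $C_1$ large.
For $(\bx,\theta)\in\mathcal A\times\mathcal O$, the solution then exists on $[0,T]$, and $(\bz,w)$ is $B$-admissible, where $z_i \coloneqq g_T^w(x_i)$.

Furthermore, $|\nabla\log\tilde\pi(x)|\le C\jb x$ and $\log\det Dg_T^w(x_i)=\int_0^T\dv w_t(X_t^i)\d t$.
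Enlarging $C_1$ if necessary, the weight $\Omega(\bx,\theta) \coloneqq \prod_i\tilde\pi(z_i)\det Dg_T^w(x_i)$ therefore satisfies
\begin{equation} \label{eq:weight}
\Omega(\bx,0)\le e^N\,\Omega(\bx,\theta)\qquad\text{on }\mathcal A\times\mathcal O.
\end{equation}

\item \textbf{Additional outputs.}
Define
\[
\Xi(\bx,\theta) \coloneqq (\bz,y)\in\R^{Nd}\times\mathcal Y,\qquad y \coloneqq \Pi\mathcal Lw.
\]
By \eqref{eq:perturbed}, we have $w-\eta(\bz,w)=\theta\in\mathcal Y$, and so $\Lambda_\bz(w)=y$.
If two points of $\mathcal A\times\mathcal O$ have the same image, then \eqref{eq:contraction} and $\|\mathcal L^{-1}\|\le L$ show that they have the same $w$.
The pair $(\bz,w)$ determines $\bx$ and $\theta$.
Hence $\Xi$ is injective on $\mathcal A\times\mathcal O$.
We also have $\|y\|_*\le L\sqrt{2R}\,e^{\lambda T}$.

\item \textbf{The Jacobian of $\Xi$.}
Fix a point of $\mathcal A\times\mathcal O$, write $g_t=g_t^w$, and denote variations by hats.
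Let $\mathcal C$ and $\mathcal V$ be the partial derivatives of $(\bx,w)\mapsto\avg\xi^w(x_i)\in\mathcal X$ with respect to $\bx$ and $w$.
Linearizing \eqref{eq:perturbed} and \eqref{eq:char} gives
\[
(\id-\mathcal V)\hat w=\mathcal C\hat\bx+\hat\theta,\qquad
\hat z_i=Dg_T(x_i)\,(\hat\bx+\mathcal B\hat w)_i,
\]
where $(\mathcal B\hat w)_i \coloneqq \int_0^TDg_t(x_i)^{-1}\hat w_t(X_t^i)\d t$.
By \eqref{eq:forward}, we have $\|(\mathcal V\hat w)_t\|\le Ce^T\int_0^t\|\hat w_s\|\d s$.
Thus $\mathcal V$ has spectral radius zero.

Keeping $\bz$ fixed means $\hat\bx=-\mathcal B\hat w$.
So the derivative of $\eta(\bz,\cdot)$ is $\mathcal W \coloneqq \mathcal V-\mathcal C\mathcal B$.
With $\mathcal R \coloneqq \Pi(\mathcal L-\id+\mathcal W)$, the derivative of $\Lambda_\bz$ is
\[
\mathcal M \coloneqq \id-\mathcal W+\mathcal R=\id-\mathcal V+(\mathcal C\mathcal B+\mathcal R),
\]
and $\|\mathcal M^{-1}\|\le2L$ by \eqref{eq:contraction}.
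From $\hat\theta=\Pi(\id-\mathcal V)\hat w-\Pi\mathcal C\hat\bx$ and $\hat y=\Pi\mathcal L\hat w$, we get
\[
\hat y-\Pi\mathcal C(\hat\bx+\mathcal B\hat w)=\hat\theta+\mathcal R\hat w.
\]
After we factor out the matrices $Dg_T(x_i)$ and perform this row operation, $D\Xi$ becomes the map $(\hat\bx,\hat\theta)\mapsto(\hat\bx+\mathcal B\hat w,\hat\theta+\mathcal R\hat w)$.
The identity $\det(\id+A_1A_2)=\det(\id+A_2A_1)$ now yields
\begin{equation} \label{eq:Jacobian}
\det D\Xi=\det\Big(\id+(\id-\mathcal V)^{-1}(\mathcal C\mathcal B+\mathcal R)\Big)\prod_{i=1}^N\det Dg_T(x_i).
\end{equation}

\item \textbf{Bounding the determinant.}
For fixed $t$ and $\bz$, the map $\hat w\mapsto e^{\lambda t}\hat\xi_t^i$ factors through $(\hat X_t^i,\hat P_t^i)$, so its rank is at most $2d$.
Its norm from $\mathcal X$ to $\HH$ is at most $C\jb{X_t^i}$, by \eqref{eq:basic}, \eqref{eq:q} and \eqref{eq:backward}.
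The average over $i$ thus has Hilbert--Schmidt norm at most $C$.
Integrating over $t$ gives
\[
\|\mathcal W\|_{\mathrm{HS}}^2\le CT.
\]
In particular, $\mathcal V=\mathcal W+\mathcal C\mathcal B$ is Hilbert--Schmidt.
The same three estimates give $\|\mathcal W\|\le C$.
Since $\mathcal R$ has bounded norm and bounded rank, $|\tr\mathcal R|+\|\mathcal R\|_{\mathrm{HS}}\le C$.

Let $\mathrm{ev}_x\colon\HH\to\R^d$ be the evaluation at $x$.
By cyclicity of the trace,
\[
\tr(\mathcal C\mathcal B)=\tr(\mathcal B\mathcal C)
=\avg\int_0^T\tr\Big(\mathrm{ev}_{X_t^i}\,D_x\xi_t^w(x_i)\,Dg_t(x_i)^{-1}\Big)\d t.
\]
Here $D_x\xi_t^w\,Dg_t^{-1}$ is the derivative of $\xi_t$ with respect to the current position $X_t$, at a fixed control.
For $\Delta w=0$, estimate \eqref{eq:dX} gives $|\Delta X_r|\le e^{C\sqrt{t-r}}|\Delta X_t|$ for $r\le t$.
By \eqref{eq:dP}, \eqref{eq:integrable} and \eqref{eq:basic}, this derivative then has norm at most $C\jb{X_t^i}$.
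Hence $|\tr(\mathcal C\mathcal B)|\le CT$.
Lemma~\ref{lem:det} and \eqref{eq:Jacobian} imply
\[
|\det D\Xi|\ge e^{-CT}\prod_{i=1}^N\det Dg_T(x_i).
\]

\item \textbf{Change of variables.}
By \eqref{eq:weight}, step 5 and the injectivity of $\Xi$,
\begin{align*}
\operatorname{vol}(\mathcal O)\int_{\mathcal A}\Omega(\bx,0)\d\bx
&\le e^{N+CT}\int_{\mathcal A\times\mathcal O}\prod_{i=1}^N\tilde\pi(z_i)\,|\det D\Xi|\d\bx\d\theta\\
&\le e^{N+CT}\operatorname{vol}\big\{y\in\mathcal Y:\|y\|_*\le L\sqrt{2R}\,e^{\lambda T}\big\}.
\end{align*}
The ratio of the two volumes is $(L\sqrt{2R}\,e^{(\lambda+C_1)T})^{\dim\mathcal Y}$.
This is at most $e^{CT}$, because $\dim\mathcal Y\le C$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{subsec:proof_main}

\begin{proof}
Write $v \coloneqq v^N$, and define
\[
F \coloneqq \avg\log\frac{\rho_0(x_i)}{\pi(x_i)},\qquad
Q_t \coloneqq \avg\log\frac{\rho_0(x_i)}{\tilde\pi(X_t^i)\det Dg_t(x_i)}.
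\]
The time derivative of $\log(\pi(X_t^i)\det Dg_t(x_i))$ is $\St v_t(X_t^i)$.
Integrating \eqref{eq:energy} therefore gives the pathwise identity
\begin{equation} \label{eq:pathwise}
\frac12\|v_t\|^2+\alpha\int_0^t\|v_r\|^2\d r+\kappa\avg\jb{X_t^i}^2=F+\log Z-Q_t.
\end{equation}
By Markov's inequality, $\mathbb P(F>b)\le e^{-sbN}(\int(\rho_0/\pi)^s\rho_0\d x)^N$.
We fix $b$ so large that this is at most $e^{-N}$.

Suppose that $F\le b$ and that $Q_n>-3$ for $n=0,\dots,T-1$.
At these times, the left-hand side of \eqref{eq:pathwise} is at most $b+\log Z+3$.
By \eqref{eq:growth} with $p=2$, both $\|v_t\|$ and $\avg\jb{X_t^i}^2$ are then bounded on each interval $[n,n+1]$.
So there is an $R$, independent of $N$ and $T$, such that
\begin{equation} \label{eq:inclusion}
\{F\le b\}\cap\{Q_0,\dots,Q_{T-1}>-3\}\subset\mathcal A_T.
\end{equation}
Let $C_2$ be the constant of Proposition~\ref{prop:volume} for this $R$.
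Then
\[
\mathbb P(\mathcal A_T\cap\{Q_T\le-3\})\le e^{-3N}\,\E\big[e^{-NQ_T}\mathbf 1_{\mathcal A_T}\big]\le e^{-2N+C_2T}.
\]
Also $\mathbb P(Q_0\le-3)\le e^{-3N}$, since $\E e^{-NQ_0}\le1$.
Set $c \coloneqq 1/(1+C_2)$.
Decomposing according to the first integer $T$ with $Q_T\le-3$, we obtain
\[
\mathbb P\big(F\le b,\ Q_T\le-3\text{ for some integer }0\le T\le cN\big)\le(1+cN)e^{-2N+C_2cN}\le e^{-N}.
\]
By \eqref{eq:inclusion}, we thus have $\bx\in\mathcal A_{\lfloor cN\rfloor+1}$ with probability at least $1-2e^{-N}$.
This gives the moment bound, and \eqref{eq:KSD} gives the bound on the integrated KSD.

The first consequence follows from the convexity of the KSD and the Cauchy--Schwarz inequality.
For the second, Lemma~\ref{lem:compact} and the moment bound provide an $r_\eps>0$ such that $W_1(\mu_t^N,\pi)>\eps$ implies $\KSD(\mu_t^N)\ge r_\eps$.
The set of such times has measure at most $C/r_\eps^2$.
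\end{proof}

\end{document}
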